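# How Many Pairs Is a Design Worth? Minimax Limits for Heterogeneous Gaussian Data with Overlapping Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Razaviyayn and Tse showed that the one-sided sign test is maximin for disjoint pairs of Gaussian samples with unknown, unequal variances. In many experiments a sample can be compared with several others, and we ask how far these extra comparisons can raise the worst-case power. Let the comparisons form a directed acyclic graph of width $w$ on $N$ independent Gaussian samples. Each comparison goes in the predicted direction with probability $1/2$ under the null and at least $\theta$ under the alternative.

We prove that no test has larger worst-case power than the sign test on $N-w$ pairs. Counting ascents along a Dilworth chain partition attains this bound in finite samples for every two-condition design. It does so for every other design in an explicit range, roughly level below $1/2$ and power above $1/2$. Outside this range the bound can be strict, but at a fixed level the gap vanishes uniformly as $N-w\to\infty$. Finally, although normality is worthless for disjoint pairs, we give designs where it raises the maximin power from at most twice the level to nearly one.

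## 1 INTRODUCTION

Pairing is the usual protection against heterogeneity: a sample is compared only with a similar sample taken under another condition. Zhang, Razaviyayn and Tse [1] modeled each sample as Gaussian with its own mean and variance. They measured the effect by the *tendency of shift*, the probability that the second sample of a pair exceeds the first. They proved that the sign test maximizes the one-sided worst-case power and nearly maximizes the two-sided one.

The pairs are often the analyst's choice. In the infection study analyzed in [1], healthy and sick samples close in time were matched by hand, giving 20 pairs from 57 samples. In a dose study, each subject is measured under three or more ordered conditions, and any pairing leaves comparisons unused. It is natural to ask how much a test that uses everything can gain.

We describe such a design by a directed acyclic graph on the $N$ samples. An edge $u\to v$ says that the two samples are comparable and that the effect, if present, tends to make sample $v$ the larger. The *width* $w$ is the largest number of samples no two of which are joined by a directed path. Our results say that the design is worth $d=N-w$ pairs.

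**Example 1.** Some common designs give the following values.

| Design | $d=N-w$ |
|---|---|
| $n$ disjoint pairs, as in [1] | $n$ |
| Two conditions, any set of comparisons between them | size of a maximum matching |
| $n$ subjects under $K$ ordered conditions | $n(K-1)$ |
| One series of length $N$, tested for trend | $N-1$ |
| An $a\times b$ grid of doses of two drugs | $ab-\min(a,b)$ |

**Contributions.** Our main result, Theorem 3, bounds the worst-case power of every test by the power of the sign test on $d$ pairs. The bound holds for every design, level and tendency. A simple *chain sign test* attains it for all two-condition designs, and for all other designs in the explicit range (4). Thus, with two conditions, nothing is lost by keeping a maximum matching and discarding the other samples. With three ordered conditions per subject and in the range (4), a subject is worth exactly two pairs, although only one disjoint pair can be formed.

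Three further results complete the picture.

- The restriction (4) cannot be dropped in finite samples. At a fixed level it can be dropped asymptotically, uniformly over designs and tendencies (Theorem 7).
- The two-sided analogue of the bound also holds. For two-condition designs it is attained, which removes the additive term in [1, Theorem 8] (our Theorem 8).
- The conclusion of [1] that normality does not help has a limit. For tendencies below $2/3$, we bound the distribution-free maximin power above and below in terms of the matching number of the graph. That number can equal 1 while $d$ is arbitrarily large (Theorem 9 and Example 10).

The two halves of the main proof are the two sides of Dilworth's theorem [2]. A largest antichain yields hard distributions under which the data reduce to $N-w$ independent signs. A smallest chain partition yields $N-w$ comparisons. These comparisons are dependent, but their sum has the law of a sum of independent Bernoulli variables, so the binomial law is the worst case under both hypotheses.

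**Related works.** The closest work is [1], together with the classical distribution-free maximin property of the sign test [3, Chapter 8]. Averaging over nearly log-uniform scales is the Hunt–Stein device [3], and it appears as intuition in [1]. For disjoint pairs, the Hunt–Stein theorem itself gives one-sided and two-sided optimality. It does not give our bound, because samples joined by overlapping comparisons cannot be shifted and rescaled separately.

For a single series, our statistic is the difference-sign statistic of Moore and Wallis [4]. It is known to be inefficient against a linear trend with equal variances [5], so its optimality here is due to the heterogeneity. The classical rank tests for ordered conditions in blocks [6, 7] assume identical distributions within a block under the null. Hore et al. [8] use matchings in a partial order to test conditional independence. We know of no earlier maximin theorem for overlapping comparisons with arbitrary variances.

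Two ingredients of the proof are essentially known. Fact 2 is the moderate stochastic transitivity of Thurstone's model [9]. Lemma 5 is a weighted form of the real-rootedness argument of Savage and Visontai [10, Theorem 2.3], and we include a short direct proof. Combining real zeros with Hoeffding's comparison theorem [11] follows Pitman [12]. Our distribution-free example relies on the phenomenon of nontransitive dice [13].

Section 2 sets up the problem, Section 3 gives the results, and Section 4 gives a numerical illustration. Proofs omitted from the main text are in the supplemental materials.

## 2 PROBLEM FORMULATION

A *design* is a directed acyclic graph $G=(V,E)$ with $N$ vertices and at least one edge. We observe independent samples

$$X_v\sim\mathcal N(\nu_v,\sigma_v^2),\qquad v\in V,$$

with unknown $\nu_v\in\mathbb R$ and $\sigma_v>0$. The tendency of shift from $u$ to $v$ is

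$$\theta_{uv}=\mathbb P(X_v>X_u)=\Phi\Big(\frac{\nu_v-\nu_u}{\sqrt{\sigma_u^2+\sigma_v^2}}\Big).$$

Fix $\theta\in(1/2,1)$ and put $\delta=\Phi^{-1}(\theta)$. The hypotheses are

$$\mathcal H_0:\ \theta_{uv}=\tfrac12\ \text{ on every edge},\qquad \mathcal H_1:\ \theta_{uv}\ge\theta\ \text{ on every edge}.\tag{1}$$

For disjoint pairs this is the formulation of [1, Remark 7]. Remark 6 below treats equal tendencies.

A test is a Borel function $\phi:\mathbb R^V\to[0,1]$. For $\alpha\in(0,1)$, the maximin power is

$$\beta^*(G,\alpha,\theta)=\sup\Big\{\inf_{\mathcal H_1}\mathbb E\phi:\ \sup_{\mathcal H_0}\mathbb E\phi\le\alpha\Big\}.$$

Our benchmark is the sign test on $d$ pairs. Let $c$ be the smallest integer with $\mathbb P(\mathrm{Bin}(d,1/2)>c)\le\alpha$. Define

$$g(k)=\mathbb I_{\{k>c\}}+p\,\mathbb I_{\{k=c\}},$$

where $p\in[0,1)$ is chosen so that $\mathbb E g(\mathrm{Bin}(d,1/2))=\alpha$. The power of this test is $b_d(\alpha,\theta)=\mathbb E g(\mathrm{Bin}(d,\theta))$.

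Write $z_\alpha=\Phi^{-1}(1-\alpha)$. For fixed $\alpha$, the central limit theorem and Chebyshev's inequality give

$$b_d(\alpha,\theta)=\Phi\big((2\theta-1)\sqrt d-z_\alpha\big)+o(1)\qquad(d\to\infty),\tag{2}$$

uniformly in $\theta$.

Write $u\prec v$ if a directed path leads from $u$ to $v$. A *chain* is a set totally ordered by $\prec$. An *antichain* is a set with no two elements related by $\prec$. Throughout, $w$ is the largest size of an antichain and $d=N-w$. A *two-condition design* is one whose vertices split into two groups, with every edge going from the first group to the second.

## 3 OPTIMALITY OF CHAIN SIGN TEST

We begin with the observation that Gaussian comparisons can be composed.

**Fact 2.** *If $u\prec v$, then $\theta_{uv}=1/2$ under $\mathcal H_0$ and $\theta_{uv}\ge\theta$ under $\mathcal H_1$.*

By Dilworth's theorem [2], $V$ can be partitioned into $w$ chains. Such a partition can be computed by one bipartite matching [14]. Fix one, and call $(u,v)$ a *link* if $v$ immediately follows $u$ in a chain. There are exactly $d$ links, and they need not be edges of $G$.

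The **chain sign test** is

$$\phi^C=g(W),\qquad W=\sum_{\text{links }(u,v)}\mathbb I_{\{X_v>X_u\}}.\tag{3}$$

It uses the ordinary binomial critical value and does not depend on $\theta$. In a two-condition design, chains have at most two elements and the links form a maximum matching.

### 3.1 One-sided Case

**Theorem 3.** *Let $G$ be any design, $\alpha\in(0,1)$ and $\theta\in(1/2,1)$.*

*(a) $\beta^*(G,\alpha,\theta)\le b_d(\alpha,\theta)$.*

*(b) Suppose that every chain of the partition has at most two elements, or that*

$$\frac d2+1\ \le\ c\ \le\ d\theta-1.\tag{4}$$

*Then $\phi^C$ has level $\alpha$ and is maximin, and $\beta^*(G,\alpha,\theta)=b_d(\alpha,\theta)$.*

The first inequality in (4) holds whenever $d\ge2$ and $\alpha<1/8$, and it alone guarantees the level. The second says that $\theta\ge(c+1)/d$. For fixed $\alpha$, the power at this threshold tends to $1/2$ as $d\to\infty$.

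*Proof.* The proof has three steps. Its two lemmas are proved in Supp. Sec. C.

**Step 1: hard distributions from an antichain.** We give the samples of a largest antichain the same law under both hypotheses. The other samples get scales that grow rapidly as we move away from the antichain. Those above it are shifted up, and those below it are shifted down. Randomizing the scales then hides everything except $d$ signs. Put $\kappa_L=\tanh(L/2)$.

**Lemma 4.** *Let $I$ be an antichain of size $w$, and let $L>0$. There are signs $\varepsilon_v\in\{\pm1\}$, $v\notin I$, and a prior $\Pi_L$ on $\boldsymbol\sigma$ with the following properties. Set $\lambda_v=\varepsilon_v\sigma_v$ for $v\notin I$ and $\lambda_v=0$ for $v\in I$.*

*(i) On the support of $\Pi_L$, $\ \lambda_v-\lambda_u\ge\kappa_L\sqrt{\sigma_u^2+\sigma_v^2}$ whenever $u\prec v$.*

*(ii) For every test $\phi$ there is a function $\psi_L:\{\pm1\}^{V\setminus I}\to[0,1]$ such that the following holds for every $t\in\mathbb R$. If $\boldsymbol\sigma\sim\Pi_L$ and $\boldsymbol\nu=t\boldsymbol\lambda$, then the variables $Z_v=\varepsilon_vX_v/\sigma_v$, $v\notin I$, are i.i.d. $\mathcal N(t,1)$, and*

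$$\big|\mathbb E[\phi(\mathbf X)\mid\mathbf Z]-\psi_L(\operatorname{sgn}\mathbf Z)\big|\le\frac1L\sum_{v\notin I}\big|\log|Z_v|\big|.\tag{5}$$

Let $\phi$ have level $\alpha$. The functions $\psi_L$ lie in a finite-dimensional cube, so they converge to some $\psi$ along a sequence $L\to\infty$. Write $\mathsf E_q$ for expectation over $d$ independent signs, each positive with probability $q$. The right side of (5) is integrable. Hence, along this sequence, the rejection probability of $\phi$ under the mixture tends to $\mathsf E_{\Phi(t)}\psi$.

For $t=0$ the mixture is supported on $\mathcal H_0$. For $t>\delta$ and large $L$ it is supported on $\mathcal H_1$, by (i). Letting $L\to\infty$ and then $t\downarrow\delta$ gives

$$\mathsf E_{1/2}\psi\le\alpha,\qquad \inf_{\mathcal H_1}\mathbb E\phi\le\mathsf E_\theta\psi.\tag{6}$$

The Neyman–Pearson lemma yields $\mathsf E_\theta\psi\le b_d(\alpha,\theta)$. This proves (a).

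**Step 2: the law of $W$.** Suppose all chains have at most two elements. Then the indicators in (3) are independent, and (b) follows from (a), Fact 2 and the monotonicity of $g$. For longer chains we use the following lemma.

**Lemma 5.** *Let $X_1,\dots,X_K$ be independent real random variables with arbitrary laws. Then $\sum_{j<K}\mathbb I_{\{X_{j+1}>X_j\}}$ has the law of a sum of $K-1$ independent Bernoulli variables.*

Different chains use disjoint samples. Therefore $W$ has the law of a sum of $d$ independent Bernoulli variables. Write $\mathbb EW=d\bar\theta$. By Fact 2, $\bar\theta=1/2$ under $\mathcal H_0$ and $\bar\theta\ge\theta$ under $\mathcal H_1$.

**Step 3: the binomial law is the worst case.** For such a sum and an integer $k$, Hoeffding's theorem [11, Theorem 4] states that

$$\begin{aligned}\mathbb P(W>k)&\le\mathbb P(\mathrm{Bin}(d,\bar\theta)>k)&&\text{if } d\bar\theta\le k\le d,\\ \mathbb P(W>k)&\ge\mathbb P(\mathrm{Bin}(d,\bar\theta)>k)&&\text{if } 0\le k\le d\bar\theta-1.\end{aligned}$$

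Now $g(W)=(1-p)\mathbb I_{\{W>c\}}+p\,\mathbb I_{\{W>c-1\}}$. Assume (4). Under $\mathcal H_0$, the first inequality applies to $k=c-1$ and $k=c$, so $\mathbb Eg(W)\le\alpha$. Under $\mathcal H_1$, the second applies to both values, so

$$\mathbb Eg(W)\ge b_d(\alpha,\bar\theta)\ge b_d(\alpha,\theta).$$

Together with (a), this proves (b). ∎

**Remark 6 (equal tendencies).** If $G$ is a union of disjoint directed paths, Theorem 3 also holds for the smaller alternative in which $\theta_{uv}=\theta$ on every edge. For pairs, this is the main formulation of [1].

Only the upper bound needs an argument. Take $I$ to be the set of first vertices, with mean zero, and set $\nu_v=\nu_u+\delta\sqrt{\sigma_u^2+\sigma_v^2}$ along each edge. Under the prior constructed in Supp. Sec. C, the scales grow by a factor of at least $e^L$ along each edge. Hence

$$\delta\le\nu_v/\sigma_v\le\delta\big(1+2/(e^L-1)\big),\qquad v\notin I.$$

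As $L\to\infty$, the resulting mixture is within $o(1)$ in total variation of the mixture with $\boldsymbol\nu=\delta\boldsymbol\lambda$. So (6) still holds.

### 3.2 Small Shifts

When the shift is small, $W$ may be so concentrated that $\phi^C$ rarely rejects. This loss can be repaired asymptotically. In finite samples it cannot always be repaired by any test.

**Theorem 7.** *(a) For every fixed $\alpha\in(0,1)$,*

$$\lim_{d\to\infty}\ \sup_{G:\,N-w=d}\ \sup_{1/2<\theta<1}\big|\beta^*(G,\alpha,\theta)-b_d(\alpha,\theta)\big|=0.$$

*(b) Let $G$ consist of $n\ge1$ disjoint directed paths on three vertices, and let $\alpha<1/4$. There is $\theta_0>1/2$, depending on $n$ and $\alpha$, such that $\beta^*(G,\alpha,\theta)<b_{2n}(\alpha,\theta)$ for all $\theta\in(1/2,\theta_0)$.*

The test in (a) adds independent noise to $W$ to restore the binomial variance, and it does not depend on $\theta$. Part (b) shows that Theorem 3(b) needs some lower limit on $\theta$. We do not determine the smallest such limit.

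### 3.3 Two-sided Case

The two-sided alternative says that $\theta_{uv}\ge\theta$ on all edges or $\theta_{uv}\le1-\theta$ on all edges. Let $\beta^\pm(G,\alpha,\theta)$ be the maximin power against it.

In this subsection $g$ and $c$ are computed at level $\alpha/2$. The two-sided sign test is $g^\pm(k)=g(k)+g(d-k)$, and its power is $b_d^\pm(\alpha,\theta)=\mathbb Eg^\pm(\mathrm{Bin}(d,\theta))$.

**Theorem 8.** *For every design, $\beta^\pm(G,\alpha,\theta)\le b^\pm_d(\alpha,\theta)$. If every chain of the partition has at most two elements, then $g^\pm(W)$ has level $\alpha$ and attains this bound. If instead (4) holds, then $g^\pm(W)$ has level $\alpha$ and worst-case power at least*

$$b_d^\pm(\alpha,\theta)-\frac\alpha2\big(4\theta(1-\theta)\big)^{d/2}.$$

Remark 6 applies here too, with the means taken with either sign. In particular, the two-sided sign test is exactly maximin in the paired model of [1].

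### 3.4 Comparison with the Distribution-free Problem

Let $\beta^{\rm df}(G,\alpha,\theta)$ be the maximin power for (1) when the samples are independent with arbitrary continuous laws. Both hypotheses are enlarged, so $\beta^{\rm df}\le\beta^*$. For disjoint pairs the two values agree, which is the main message of [1].

Let $m$ be the largest number of vertex-disjoint edges of $G$. Let $\tau$ be the smallest number of vertices meeting all edges. The endpoints of a maximum matching meet all edges, so $m\le\tau\le2m$.

**Theorem 9.** *(a) Suppose $V$ can be partitioned into $w$ directed paths of $G$, single vertices allowed, and use these as the chains. For such designs, Theorems 3 and 7(a) hold with $\beta^{\rm df}$ in place of $\beta^*$.*

*(b) For every design, every $\alpha\in(0,1)$ and every $\theta\in(1/2,2/3)$,*

$$b_m(\alpha,\theta)\ \le\ \beta^{\rm df}(G,\alpha,\theta)\ \le\ b_\tau(\alpha,3\theta-1).$$

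Part (a) covers every design in Example 1. In part (b), the tendency $3\theta-1$ is three times as far from $1/2$ as $\theta$ is. By (2), a design with large $m$ is therefore worth between about $m$ and $18m$ pairs without normality. With normality it is worth $d$ pairs, and $d/m$ is unbounded.

**Example 10.** Take $k$ early samples, one middle sample and $k$ late samples. Draw an edge from each early sample to the middle one, and from the middle one to each late sample. Then $d=k+1$ and $\tau=1$. For fixed $\alpha$ and fixed $\theta\in(1/2,2/3)$, Theorems 7(a) and 9(b) give

$$\beta^*\to1\ \text{ as }k\to\infty,\qquad\qquad\beta^{\rm df}\le b_1(\alpha,3\theta-1)\le2\alpha\ \text{ for every }k.$$

Normality helps here through Fact 2, which allows early and late samples to be compared directly. The test that achieves the gain still uses only signs.

## 4 NUMERICAL ILLUSTRATION

Take 20 subjects under three ordered conditions, with $\alpha=0.05$ and $\theta=0.7$. One pair per subject gives the guarantee $b_{20}\approx0.57$ of [1].

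Here $d=40$ and $c=25$, so (4) holds. The chain sign test guarantees power $b_{40}\approx0.83$ from the same 60 samples, and by Theorem 3 no test guarantees more. Both figures are rounded binomial probabilities.

---

# Supplemental Materials

## A Proof of Fact 2

Let $u=v_0\to\dots\to v_k=v$ be a directed path. Under $\mathcal H_0$, all means on the path are equal. Under $\mathcal H_1$,

$$\nu_v-\nu_u\ge\delta\sum_{j=1}^k\sqrt{\sigma_{v_{j-1}}^2+\sigma_{v_j}^2}\ge\delta\Big(\sum_{j=1}^k(\sigma_{v_{j-1}}^2+\sigma_{v_j}^2)\Big)^{1/2}\ge\delta\sqrt{\sigma_u^2+\sigma_v^2}.\qquad∎$$

## B Proofs of Theorems

### B.1 Proof of Theorem 7(a)

For a link $e=(u,v)$, let $S_e=\operatorname{sgn}(X_v-X_u)$. Put

$$T=\sum_eS_e=2W-d,\qquad Q=\sum_{\{e,e'\}}S_eS_{e'},$$

where the second sum runs over unordered pairs of distinct links that share a vertex. With an independent $\xi\sim\mathcal N(0,1)$, define

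$$T^*=\frac{T+\xi\sqrt{(-2Q)_+}}{\sqrt d}.$$

**We first show that $-2Q$ estimates the missing variance.** Under either hypothesis, $a_e=\mathbb ES_e$ lies in $[0,1]$. Let $\mu=\sum_ea_e$ and $s^2=\operatorname{Var}T$. Lemma 5 gives $s^2\le d$. Links with no common vertex are independent, so

$$s^2=d+2\,\mathbb EQ-\sum_ea_e^2-2\sum_{\{e,e'\}}a_ea_{e'}.$$

Each link occurs in at most two terms of $Q$. The two subtracted terms therefore total at most $3\sum_ea_e^2\le3\mu$.

The sum $Q$ has at most $d$ terms, and each shares samples with at most four others. Hence $\operatorname{Var}Q\le5d$, and

$$\mathbb E\big|-2Q-(d-s^2)\big|\le2\sqrt{5d}+3\mu.\tag{7}$$

**Next we find the law of $T^*$.** Take any sequence of designs, tendencies and distributions in $\mathcal H_0\cup\mathcal H_1$ with $d\to\infty$. Pass to a subsequence on which $\mu/\sqrt d\to h\in[0,\infty]$ and $s^2/d\to\rho\in[0,1]$.

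Then $(T-\mu)/\sqrt d$ converges in law to $\mathcal N(0,\rho)$. For $\rho>0$ this follows from Lemma 5 and the Lindeberg theorem. For $\rho=0$ it follows from Chebyshev's inequality.

If $h<\infty$, then (7) gives $(-2Q)_+/d\to1-\rho$ in probability, so $T^*$ converges in law to $\mathcal N(h,1)$. If $h=\infty$, then $T^*\to\infty$ in probability, because $|Q|\le d$. Since the sequence was arbitrary, there are numbers $\eta_d\to0$, depending only on $\alpha$ and $d$, such that

$$\big|\mathbb P(T^*>z_\alpha)-\Phi(\mu/\sqrt d-z_\alpha)\big|\le\eta_d$$

for all such designs and distributions.

**Finally we calibrate the test.** Let

$$\phi=\frac{\alpha}{\alpha+\eta_d}\,\mathbb P(T^*>z_\alpha\mid\mathbf X).$$

Under $\mathcal H_0$ we have $\mu=0$, so $\phi$ has level $\alpha$. Under $\mathcal H_1$ we have $\mu\ge d(2\theta-1)$, so by (2) its power is at least $b_d(\alpha,\theta)-o(1)$, uniformly. Theorem 3(a) gives the matching upper bound. ∎

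### B.2 Proof of Theorem 7(b)

Here $d=2n$. Since $\mathbb P(\mathrm{Bin}(2n,1/2)>n)\ge1/4>\alpha$, we have $c>n$. Suppose, for a contradiction, that $\beta^*=b_d$ along a sequence $\theta_j=\Phi(\delta_j)$ with $\delta_j\downarrow0$.

**A limiting test.** Write $X_{i1},X_{i2},X_{i3}$ for the samples of path $i$. Both hypotheses are invariant under translating each path separately. By the Hunt–Stein theorem for translations [3, Section 8.5], any test can be replaced by an invariant one with no larger size and no smaller worst-case power.

So there are level-$\alpha$ tests $\phi_j$ with worst-case power at least $b_d(\alpha,\theta_j)-\delta_j^2$ that depend only on

$$Y_i=(X_{i2}-X_{i1},\,X_{i3}-X_{i1})^\top,\qquad i=1,\dots,n.$$

Pass to a subsequence converging weak-$*$ in $L^\infty(\mathbb R^{2n})$ to a test $\phi$.

Let $\mathbf S$ be uniform on $\{\pm1\}^d$, and let $B$ be its number of positive entries. Expanding the Bernoulli likelihood gives

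$$b_d(\alpha,\Phi(\delta))=\alpha+\delta\Lambda+O(\delta^2),\qquad\Lambda=\sqrt{2/\pi}\ \mathbb E[g(B)(2B-d)].$$

Fix any $\boldsymbol\sigma$, and any $\boldsymbol\ell$ with $\ell_v-\ell_u\ge\sqrt{\sigma_u^2+\sigma_v^2}$ on all edges. Let $f_t$ be the density of $\mathbf Y$ when $\boldsymbol\nu=t\boldsymbol\ell$. Then

$$\int\phi_jf_0\le\alpha,\qquad\int\phi_jf_{\delta_j}\ge\alpha+\delta_j\Lambda-O(\delta_j^2).$$

The map $t\mapsto f_t$ is differentiable in $L^1$. Take limits in these two inequalities, and in their difference divided by $\delta_j$. Writing $\mathbb E_{\boldsymbol\sigma}$ for expectation at zero means, we get

$$\mathbb E_{\boldsymbol\sigma}\phi=\alpha,\qquad\mathbb E_{\boldsymbol\sigma}\Big[\phi\sum_v\ell_vX_v/\sigma_v^2\Big]\ge\Lambda.\tag{8}$$

**The induced test on signs never rejects when $B<c$.** Apply Lemma 4 to $\phi$, with $t=0$ and $I$ the set of first vertices. In its construction all $\varepsilon_v$ are then $+1$. Let $\psi$ be a limit of $\psi_L$ along a sequence $L\to\infty$.

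In (8) take $\boldsymbol\ell=\boldsymbol\lambda/\kappa_L$, so that the sum equals $\kappa_L^{-1}\sum_{v\notin I}Z_v$. Average over $\Pi_L$, and use (5) and $\mathbb E|Z_v|=\sqrt{2/\pi}$. In the limit,

$$\mathbb E\psi(\mathbf S)=\alpha,\qquad\mathbb E[\psi(\mathbf S)(2B-d)]\ge\mathbb E[g(B)(2B-d)].$$

Hence $\mathbb E[(\psi(\mathbf S)-g(B))(B-c)]\ge0$. The integrand is nowhere positive, so it vanishes identically. In particular,

$$\psi(\mathbf S)=0\quad\text{whenever }B<c.\tag{9}$$

**Completeness forces it to reject there.** The covariance of $Y_i$ is

$$\begin{pmatrix}\sigma_{i1}^2+\sigma_{i2}^2&\sigma_{i1}^2\\ \sigma_{i1}^2&\sigma_{i1}^2+\sigma_{i3}^2\end{pmatrix},$$

which ranges over an open set of symmetric matrices. The null laws of $\mathbf Y$ thus form a full-rank exponential family, with complete sufficient statistic $(Y_iY_i^\top)_{i\le n}$. By (8), the conditional expectation of $\phi$ given this statistic is $\alpha$.

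Let $F$ be the event that, for every $i$, the two coordinates of $Y_i$ have opposite signs. This event is determined by the sufficient statistic, so

$$\mathbb E_{\boldsymbol\sigma}[\phi\,\mathbb I_F]=\alpha\,\mathbb P_{\boldsymbol\sigma}(F).\tag{10}$$

Under $\Pi_L$ we have $\sigma_{i1}=1$ and $\sigma_{i2},\sigma_{i3}\ge e^L$. As $L\to\infty$, the event $F$ therefore agrees, up to probability $o(1)$, with

$$F'=\{\operatorname{sgn}Z_{i2}\ne\operatorname{sgn}Z_{i3}\text{ for all }i\}.$$

Averaging (10) over $\Pi_L$ and using (5) gives $\mathbb E[\psi\,\mathbb I_{F'}]=\alpha2^{-n}>0$. On $F'$, however, exactly $n<c$ signs are positive. This contradicts (9). ∎

### B.3 Proof of Theorem 8

Repeat Step 1 of Theorem 3, using both $t>\delta$ and $t<-\delta$. The function $\psi_L$ does not depend on $t$. So the worst-case power of a level-$\alpha$ test is at most $\frac12(\mathsf E_\theta\psi+\mathsf E_{1-\theta}\psi)$, for some $\psi$ with $\mathsf E_{1/2}\psi\le\alpha$.

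At a sign vector with $k$ positive entries, the likelihood ratio of this two-point mixture to the null is

$$\big(4\theta(1-\theta)\big)^{d/2}\cosh\Big(\big(k-\tfrac d2\big)\log\frac{\theta}{1-\theta}\Big).$$

This increases with $|k-d/2|$, so the Neyman–Pearson lemma gives the bound $b_d^\pm(\alpha,\theta)$.

Next suppose all chains have at most two elements. Under $\mathcal H_0$, $W\sim\mathrm{Bin}(d,1/2)$, so the level is $\alpha$. By symmetry, it remains to show that the power is nondecreasing in each link probability when all of them are at least $1/2$.

The partial derivative in one link probability is $\mathbb E\Delta(W')$. Here $W'$ counts the other $d-1$ links and $\Delta(k)=g^\pm(k+1)-g^\pm(k)$. We have $\Delta(d-1-k)=-\Delta(k)$, and $\Delta(k)\ge0$ for $k\ge(d-1)/2$. It therefore suffices to show that $\mathbb P(W'=k)\ge\mathbb P(W'=d-1-k)$ for such $k$.

Choose a uniformly random $k$-subset of the $d-1$ links, and then a uniformly random $(d-1-k)$-subset of it. All odds are at least 1, so the larger subset is at least as likely as the smaller one to be the exact set of ascents. Take expectations and use $\binom{d-1}{k}=\binom{d-1}{d-1-k}$. This gives the required inequality, so the worst-case power is $b_d^\pm(\alpha,\theta)$.

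Finally, suppose (4) holds. Step 3 of Theorem 3 applies to both $W$ and $d-W$. It shows that $g^\pm(W)$ has level $\alpha$ and power at least $b_d(\alpha/2,\theta)$. Moreover,

$$b_d^\pm(\alpha,\theta)-b_d(\alpha/2,\theta)=\mathbb Eg\big(d-\mathrm{Bin}(d,\theta)\big)\le\frac\alpha2\big(4\theta(1-\theta)\big)^{d/2}.$$

The inequality holds because $g(d-k)$ vanishes unless $k\le d/2$. For such $k$, the likelihood ratio $(2\theta)^k(2-2\theta)^{d-k}$ is at most $(4\theta(1-\theta))^{d/2}$. ∎

### B.4 Proof of Theorem 9

(a) The upper bound follows from $\beta^{\rm df}\le\beta^*$. The guarantees for the tests in Theorems 3(b) and 7(a) used normality only through Fact 2. That fact is not needed when every link is an edge.

(b) The sign test on a maximum matching gives the lower bound.

For the upper bound, label the vertices $1,\dots,N$ so that every edge goes from a smaller label to a larger one. Let $J$ be a set of $\tau$ vertices meeting all edges, and let $a\in[0,1)$. Generate the following, all independently:

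- a uniform variable $U_v\in(0,1)$ for each $v$;
- a sign $S_v$, with mean $a$ if $v\in J$ and mean $0$ otherwise;
- a type for each $v\in J$, *large* with probability $1/3$ and *small* otherwise.

Vertices outside $J$ are always small. Set

$$X_v=\begin{cases}S_v\,(v+U_v)&\text{if }v\text{ is large},\\ -S_v/(v+U_v)&\text{if }v\text{ is small}.\end{cases}$$

These samples are independent and have continuous laws.

Let $u<v$. If $v$ is large, then $|X_v|>|X_u|$ and $\operatorname{sgn}(X_v-X_u)=S_v$. If $v$ is small, then $|X_v|<|X_u|$ and $\operatorname{sgn}(X_v-X_u)=-\operatorname{sgn}X_u$. Also, $\mathbb E[-\operatorname{sgn}X_u]$ equals $a/3$ for $u\in J$ and $0$ otherwise. On an edge $u\to v$ we therefore have

$$2\theta_{uv}-1=\begin{cases}a/3&\text{if exactly one endpoint is in }J,\\ 5a/9&\text{if both endpoints are in }J.\end{cases}$$

Thus $a=0$ gives a null distribution and $a=6\theta-3$ gives an alternative.

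The data are a fixed function of $(S_v)_{v\in J}$ and of independent variables whose law does not depend on $a$. These $\tau$ signs are positive with probability $1/2$ under the null and $3\theta-1$ under the alternative. The Neyman–Pearson lemma bounds the power by $b_\tau(\alpha,3\theta-1)$. ∎

## C Proofs of Lemmas

### C.1 Proof of Lemma 4

Let $V_+$ be the set of vertices above some element of $I$, and $V_-$ the set of vertices below some element of $I$. Since $I$ is an antichain, the sets $I$, $V_+$ and $V_-$ are disjoint. Since $I$ is maximal, they cover $V$. Set $\varepsilon_v=\pm1$ on $V_\pm$.

Choose a bijection $r:V\setminus I\to\{1,\dots,d\}$ that is increasing on $V_+$ and decreasing on $V_-$ with respect to $\prec$. Under $\Pi_L$, let $\sigma_v=1$ on $I$, and independently for $v\notin I$ let

$$\log\sigma_v\sim\mathrm{Unif}\big[\,2r(v)L,\ (2r(v)+1)L\,\big].$$

(i) Let $u\prec v$. These vertices are not both in $I$, so their scales differ by a factor of at least $e^L$.

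If $v\notin V_+$, then $u\in V_-$, and the choice of $r$ gives $\sigma_u>\sigma_v$. So $\sigma_v>\sigma_u$ implies $v\in V_+$, and hence $\lambda_v-\lambda_u\ge\sigma_v-\sigma_u$. Symmetrically, $\sigma_u>\sigma_v$ implies $u\in V_-$, and hence $\lambda_v-\lambda_u\ge\sigma_u-\sigma_v$. In both cases,

$$\lambda_v-\lambda_u\ge|\sigma_v-\sigma_u|\ge\kappa_L(\sigma_u+\sigma_v)\ge\kappa_L\sqrt{\sigma_u^2+\sigma_v^2}.$$

(ii) Given $\boldsymbol\sigma$, the $Z_v$ are i.i.d. $\mathcal N(t,1)$, and $\mathbf X_I=(X_v)_{v\in I}$ is an independent standard Gaussian vector. So $\mathbf Z$, $\boldsymbol\sigma$ and $\mathbf X_I$ are independent. Define

$$\psi_L(\mathbf s)=\mathbb E\,\phi\big(\mathbf X_I,\ (\varepsilon_vs_v\sigma_v)_{v\notin I}\big),$$

which does not depend on $t$. For $v\notin I$,

$$X_v=\varepsilon_v\operatorname{sgn}(Z_v)\exp\big(\log\sigma_v+\log|Z_v|\big).$$

Condition on $\mathbf Z$. Shifting a uniform law on an interval of length $L$ by $x$ changes it by at most $|x|/L$ in total variation. Apply this with $x=\log|Z_v|$ and sum over the coordinates. Since $0\le\phi\le1$, we obtain (5). ∎

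### C.2 Proof of Lemma 5

Let $W$ be the number of ascents. We show that the polynomial $\mathbb Ez^W$ has no zero in the open upper half-plane. Fix $z$ with $\gamma=\arg z\in(0,\pi)$, and let

$$\mathcal C=\{re^{i\omega}:\ r\ge0,\ 0\le\omega\le\gamma\}.$$

This is a closed convex cone containing $1$ and $z$, and the map $q\mapsto z\bar q$ preserves it. The linear functional $\operatorname{Re}(qe^{-i\gamma/2})$ is positive on $\mathcal C\setminus\{0\}$. Hence sums and averages of nonzero elements of $\mathcal C$ are nonzero.

Define

$$f_1\equiv1,\qquad f_{j+1}(x)=\mathbb E\big[f_j(X_j)\,z^{\mathbb I_{\{X_j<x\}}}\big],\qquad T_j=\mathbb Ef_j(X_j).$$

By independence, $T_K=\mathbb Ez^W$. We prove by induction on $j$ that

$$f_j(x')\overline{f_j(x)}\in\mathcal C\ \text{ for all }x\le x',\qquad\text{and}\qquad T_j\ne0.\tag{11}$$

This is clear for $j=1$. Assume it for $j$, and fix $x\le x'$. Let $A_1,A_2,A_3$ be the integrals of $f_j(X_j)$ over the events $\{X_j<x\}$, $\{x\le X_j<x'\}$ and $\{X_j\ge x'\}$. Integrating the first part of (11) in both variables shows that $A_2\bar A_1$, $A_3\bar A_2$ and $A_3\bar A_1$ lie in $\mathcal C$.

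Put $H=zA_1+A_3$. Then $f_{j+1}(x)=H+A_2$ and $f_{j+1}(x')=H+zA_2$. Also,

$$H\bar A_2=z\,\overline{A_2\bar A_1}+A_3\bar A_2\in\mathcal C.$$

Consequently,

$$f_{j+1}(x')\overline{f_{j+1}(x)}=|H|^2+z|A_2|^2+H\bar A_2+z\,\overline{H\bar A_2}\in\mathcal C,$$

which is the first part of (11) for $j+1$.

For the second part take $x'=x$, so that $A_2=0$ and $T_j=A_1+A_3$. Then

$$f_{j+1}(x)\,\overline{T_j}=z|A_1|^2+|A_3|^2+A_3\bar A_1+z\,\overline{A_3\bar A_1}.$$

All four terms lie in $\mathcal C$. The first two are not both zero, since $T_j\ne0$. So $f_{j+1}(x)\overline{T_j}\in\mathcal C\setminus\{0\}$ for every $x$. Averaging over $x=X_{j+1}$ gives $T_{j+1}\ne0$, which completes the induction.

The polynomial $\mathbb Ez^W$ has nonnegative real coefficients. Having no zero in the upper half-plane, it has only real, nonpositive zeros $-r_1,\dots,-r_k$, where $k\le K-1$. Its value at $z=1$ is 1, so

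$$\mathbb Ez^W=\prod_{i=1}^k\frac{z+r_i}{1+r_i}.$$

This is the generating function of a sum of independent Bernoulli variables with means $1/(1+r_i)$. Adding $K-1-k$ Bernoulli variables with mean zero finishes the proof. ∎
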